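# A Short Proof of the Bias Bounds for Expected Calibration Error in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence score can be read as a probability only if the classifier is calibrated. When no negative labels are observed, calibration can be measured by PU-ECE, the binned estimator of Kiryo et al. (2026) for positive-unlabeled (PU) data. Their main theorem bounds its distance from the true calibration error, in expectation and with high probability, for uniform width and uniform mass binning. Uniform mass binning is the difficult case, because one sample determines both the bins and the averages inside them. In this paper, we give a short, self-contained proof of all four bounds. The mean value theorem replaces each bin by a single point. Under uniform mass binning, the unlabeled sample then enters only through the true bin masses, which one integration by parts controls. We recover the uniform width bounds exactly and obtain strictly smaller uniform mass bounds.

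## 1 Introduction

Decisions based on a classifier often use its confidence as well as its predicted label. The confidence should then match the frequency of the positive class, and the *true calibration error* (TCE) measures the average mismatch. Its usual estimator, the *expected calibration error* (ECE), groups the scores into bins (Zadrozny & Elkan, 2001; Naeini et al., 2015). For $n$ labeled samples, Futami & Fujisawa (2024) showed that a suitable number of bins gives an error of order $n^{-1/3}$. Kiryo et al. (2026) introduced *PU-ECE*, which needs only positive and unlabeled samples. Their Theorem 1 gives the corresponding non-asymptotic bounds for uniform width binning (UWB) and uniform mass binning (UMB).[^1]

The proof of that theorem has several layers. It introduces a binned predictor and splits the error into a binning bias and a statistical bias. The first is bounded by importing Theorem 3 of Futami & Fujisawa (2024). For the second, the UMB argument removes the samples on the bin boundaries, bounds the effect of their removal, and invokes a conditional independence lemma for order statistics (Gupta & Ramdas, 2021, Lemma 2). Later bounds for weak supervision do not cover this case: they concern a fixed class of test functions (Futami & Ishida, 2026) or bins independent of the evaluation sample (Hanada & Futami, 2026).

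In this paper, we prove the theorem without those layers. The observation is that *the positions of the scores inside a UMB bin need no probabilistic analysis*. Each bin holds about a $1/B$ fraction of the unlabeled scores, and the bin widths sum to one. Moving every score to a chosen point of its bin therefore costs at most about $1/B$, whatever the sample. The mean value theorem supplies points at which the TCE is represented exactly, so this cost fits within the term $(1+L)/B$ of the theorem. Only bin probabilities remain, and one concentration lemma gives all four bounds.

Section 2 fixes the setting. Section 3 states the theorem and compares the two proofs, and Section 4 concludes. The complete proofs are in Appendix A.

[^1]: Statement numbers and comments on the proof refer to the anonymous review version of Kiryo et al. (2026). Their separate results on class prior estimation and information-theoretic generalization are not treated here.

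## 2 Problem Formulation

Let $(X,Y)$ be a random element of $\mathcal X\times\{0,1\}$ with known class prior $\pi_{\mathrm P}=P(Y=1)>0$. Fix a measurable score function $f:\mathcal X\to[0,1]$, and write $Z:=f(X)$ and $\eta(z):=\mathbb E[Y\mid Z=z]$. We use $[n]=\{1,\dots,n\}$, the inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^B$, and the $\ell_1$ norm $\|\cdot\|_1$.

### 2.1 True Calibration Error (TCE)

The quantity to be estimated is
$$\mathrm{TCE}(f):=\mathbb E\,|\eta(Z)-Z|.$$

### 2.2 Positive-Unlabeled Learning

The evaluation data $S_{\mathrm{PU}}=(S_{\mathrm U},S_{\mathrm P})$ consist of two independent samples. The sample $S_{\mathrm U}$ has $n_{\mathrm U}$ i.i.d. draws from $P(X)$, and $S_{\mathrm P}$ has $n_{\mathrm P}$ i.i.d. draws from $P(X\mid Y=1)$. Their scores under $f$ are denoted by $Z^{\mathrm U}_m$ and $Z^{\mathrm P}_m$.

### 2.3 Expected Calibration Error for PU Data (PU-ECE)

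The bins are $I_b=(u_{b-1},u_b]$ for $b\in[B]$, with $u_0=0$ and $u_B=1$. UWB takes $u_b=b/B$. For $b\in[B-1]$, UMB takes $u_b$ to be the $k_b$-th smallest unlabeled score, where $k_b:=\lfloor n_{\mathrm U}b/B\rfloor$. In both cases the widths $w_b:=u_b-u_{b-1}$ are nonnegative and sum to one.

With the bins held fixed, define three vectors in $\mathbb R^B$ and their empirical versions:
$$
\begin{aligned}
p_b&:=P(Z\in I_b), & \hat p_b&:=\frac1{n_{\mathrm U}}\sum_{m=1}^{n_{\mathrm U}}\mathbb 1_{Z_m^{\mathrm U}\in I_b},\\
q_b&:=P(Z\in I_b\mid Y=1), & \hat q_b&:=\frac1{n_{\mathrm P}}\sum_{m=1}^{n_{\mathrm P}}\mathbb 1_{Z_m^{\mathrm P}\in I_b},\\
s_b&:=\mathbb E[Z\,\mathbb 1_{Z\in I_b}], & \hat s_b&:=\frac1{n_{\mathrm U}}\sum_{m=1}^{n_{\mathrm U}}Z_m^{\mathrm U}\,\mathbb 1_{Z_m^{\mathrm U}\in I_b}.
\end{aligned}
$$
In this notation, the estimator of Kiryo et al. (2026) and its total bias are
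$$\mathrm{ECE}_{\mathrm{PU}}(f,S_{\mathrm{PU}}):=\|\pi_{\mathrm P}\hat q-\hat s\|_1,\qquad \mathrm{Bias}_{\mathrm{tot}}:=|\mathrm{ECE}_{\mathrm{PU}}(f,S_{\mathrm{PU}})-\mathrm{TCE}(f)|.$$

## 3 Bias Analysis of PU-ECE

We work under the three assumptions of Kiryo et al. (2026).

**Assumption 1.** *Both samples are nonempty, and $n_{\mathrm U}\ge 2B$ if UMB is used.*

**Assumption 2.** *The score $Z$ has a Lebesgue density.*

**Assumption 3.** *For all $z,z'\in[0,1]$, $|\eta(z)-\eta(z')|\le L|z-z'|$.*

For $\delta\in(0,1]$, put
$$c_\delta:=\sqrt{2\,(B\log2+\log(1/\delta))},\qquad\text{so that}\qquad c_1=\sqrt{2B\log 2}.$$

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold, and set*
$$
(a,\sigma):=\begin{cases}
\left(\dfrac{1+L}{B},\ \ \sqrt{\dfrac{\pi_{\mathrm P}^2}{n_{\mathrm P}}+\dfrac1{n_{\mathrm U}}}\right)&\text{(for UWB)},\\[3ex]
\left(\dfrac{1+L}{B}+\dfrac{3+2L}{n_{\mathrm U}},\ \ \dfrac{1+L}{\sqrt{n_{\mathrm U}+1}}+\dfrac{\pi_{\mathrm P}}{\sqrt{n_{\mathrm P}}}\right)&\text{(for UMB)}.
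\end{cases}
$$
*Then, for every $\delta\in(0,1)$,*
$$\mathbb E_{S_{\mathrm{PU}}}[\mathrm{Bias}_{\mathrm{tot}}]\le a+\sigma c_1\qquad\text{and}\qquad P(\mathrm{Bias}_{\mathrm{tot}}\le a+\sigma c_\delta)\ge1-\delta.$$

Theorem 1 of Kiryo et al. (2026) is this statement with the same pair for UWB and, for UMB, the pair
$$\left(\frac{1+L}{B}+\frac{(3+2L)B}{n_{\mathrm U}-B},\ \ \frac{1+L}{\sqrt{n_{\mathrm U}-B}}+\sqrt{\frac{\pi_{\mathrm P}^2}{n_{\mathrm P}}+\frac1{n_{\mathrm U}-B}}\right).$$
Both entries are larger than ours, so their theorem follows in full.

Appendix A.1 contains the proof. For UMB, its main step is the pathwise inequality
$$\mathrm{Bias}_{\mathrm{tot}}\le L\langle p,w\rangle+\langle\hat p,w\rangle+\|\hat p-p\|_1+\pi_{\mathrm P}\|\hat q-q\|_1.\tag{1}$$
The score sums $\hat s$ no longer appear, and $\hat p$ is almost surely constant. The original proof controls the unlabeled sample twice, once for each type of bias. Here it is enough to control the single vector $p$, whose law does not depend on $f$ or on the data distribution. No sample is removed, and the conditional law of the scores inside a bin is never used.

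The probabilistic tools are known. Summing exponential moments over $2^B$ sign vectors is the argument behind the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996). Futami & Fujisawa (2024) and Kiryo et al. (2026) both use it, and our UWB concentration step is theirs in condensed form. The exchangeability of uniform spacings is classical (Pyke, 1965). Marchal & Arbel (2017) proved that beta distributions are sub-Gaussian, with a slightly better constant than we need. To stay self-contained, we derive our version from the beta Stein identity (see Döbler, 2015) by a standard differential inequality (see Chatterjee, 2007; Ledoux et al., 2015). Our contribution is the reduction that makes these tools sufficient.

Balancing the two terms in Theorem 1 recovers the rate of Kiryo et al. (2026).

**Corollary 1.** *Let $v:=\pi_{\mathrm P}^2/n_{\mathrm P}+1/n_{\mathrm U}$ and $B=\lceil v^{-1/3}\rceil$. Under Assumptions 1, 2 and 3, both binning schemes satisfy $\mathbb E_{S_{\mathrm{PU}}}[\mathrm{Bias}_{\mathrm{tot}}]=\mathcal O(v^{1/3})$, with a constant depending only on $L$.*

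The calculation is in Appendix A.2.

## 4 Conclusions

We derived the bias bounds for PU-ECE from the mean value theorem, Hoeffding's lemma, and one integration by parts. Moving the scores to one point per bin removes the main difficulty of UMB, the dependence between the bins and the score averages inside them. The argument keeps the original assumptions and slightly improves the UMB bounds.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

We begin with an inequality that holds for every sample and every choice of bins.

**Lemma 1 (One point per bin).** *Under Assumptions 2 and 3, there are points $z_b\in[u_{b-1},u_b]$ such that, with $\tilde s_b:=p_bz_b$,*
$$\mathrm{Bias}_{\mathrm{tot}}\le L\langle p,w\rangle+\|\pi_{\mathrm P}(\hat q-q)-(\hat s-\tilde s)\|_1.$$

*Proof.* The function $|\eta(z)-z|$ is continuous, and $P(Z=0)=0$. The mean value theorem for integrals, applied in each bin, gives points $z_b$ with
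$$\mathrm{TCE}(f)=\sum_{b=1}^B p_b\,|\eta(z_b)-z_b|=\sum_{b=1}^B|p_b\,\eta(z_b)-\tilde s_b|.$$
By Assumption 3, $\pi_{\mathrm P}q_b=\mathbb E[\eta(Z)\mathbb 1_{Z\in I_b}]$ is within $Lp_bw_b$ of $p_b\,\eta(z_b)$. Hence $\mathrm{TCE}(f)$ is within $L\langle p,w\rangle$ of $\|\pi_{\mathrm P}q-\tilde s\|_1$. Comparing this norm with $\|\pi_{\mathrm P}\hat q-\hat s\|_1$ by the triangle inequality proves the claim. $\square$

Next, say that a random vector $V\in\mathbb R^B$ has *scale* $\tau>0$ if
$$\mathbb E\,e^{\lambda\langle\varepsilon,V\rangle}\le e^{\lambda^2\tau^2/2}\qquad\text{for all }\lambda\ge0\text{ and }\varepsilon\in\{-1,1\}^B.$$

**Lemma 2 (Concentration of $\ell_1$ norms).** *Let finitely many, possibly dependent, vectors $V_j$ have scales $\tau_j$. Put $R:=\sum_j\|V_j\|_1\big/\sum_j\tau_j$. Then $\mathbb E R\le c_1$ and $P(R>c_\delta)\le\delta$.*

*Proof.* Since $\|V_j\|_1=\max_\varepsilon\langle\varepsilon,V_j\rangle$, summing over $\varepsilon$ gives $\mathbb E\,e^{\lambda\|V_j\|_1/\tau_j}\le2^Be^{\lambda^2/2}$ for $\lambda\ge0$. The variable $R$ is a convex combination of the $\|V_j\|_1/\tau_j$, so convexity gives $\mathbb E\,e^{\lambda R}\le2^Be^{\lambda^2/2}$. With $\lambda=c_1$, Jensen's inequality yields $c_1\mathbb ER\le B\log2+c_1^2/2=c_1^2$. With $\lambda=c_\delta$, Markov's inequality yields $P(R>c_\delta)\le2^Be^{-c_\delta^2/2}=\delta$. $\square$

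For sums of independent terms, scales come from Hoeffding's lemma (Hoeffding, 1963): if the $\xi_i$ are independent and $|\xi_i|\le r_i$, then for all real $\lambda$,
$$\mathbb E\,e^{\lambda\sum_i(\xi_i-\mathbb E\xi_i)}\le e^{\lambda^2\sum_ir_i^2/2}.\tag{2}$$
For the UMB masses we compute a scale directly.

**Lemma 3 (Masses of the UMB bins).** *Use UMB under Assumptions 1 and 2, and write $n:=n_{\mathrm U}$ and $\bar p:=\mathbb E_{S_{\mathrm U}}[p]$. Then $p-\bar p$ has scale $1/\sqrt{n+1}$, and almost surely*
$$\max_b\hat p_b\le\frac1B+\frac1n,\qquad\max_b\bar p_b\le\frac1B+\frac2n,\qquad\|\bar p-\hat p\|_1\le\frac2n.\tag{3}$$

*Proof.* The distribution function $F$ of $Z$ is continuous, so the $F(Z_m^{\mathrm U})$ are i.i.d. uniform on $[0,1]$. Their order statistics $U_{(1)}<\dots<U_{(n)}$ have constant joint density. The $n+1$ gaps into which they cut $[0,1]$ are therefore uniform on the simplex, and hence exchangeable with mean $1/(n+1)$.

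Almost surely there are no ties, so $n\hat p_b=k_b-k_{b-1}\le n/B+1$. The mass $p_b=F(u_b)-F(u_{b-1})$ is the sum of the gaps numbered $k_{b-1}+1,\dots,k_b$, together with gap $n+1$ when $b=B$. With $e_B:=(0,\dots,0,1)$, this gives
$$\bar p=\frac{n\hat p+e_B}{n+1}=\hat p+\frac{e_B-\hat p}{n+1},$$
and Eq. (3) follows.

Now fix $\varepsilon\in\{-1,1\}^B$. The variable $T:=\sum_{b:\,\varepsilon_b=1}p_b$ is the sum of the gaps in a nonrandom index set, say of size $k$. With $\theta:=k/(n+1)$, we have $\langle\varepsilon,p-\bar p\rangle=2(T-\theta)$, which vanishes if $k\in\{0,n+1\}$. Otherwise, exchangeability shows that $T$ has the law of $U_{(k)}$, with density $g(t)\propto t^{k-1}(1-t)^{n-k}$. The function $t(1-t)g(t)$ vanishes at $0$ and $1$ and has derivative $-(n+1)(t-\theta)g(t)$. For $M(\lambda):=\mathbb E\,e^{\lambda(T-\theta)}$ and $\lambda\ge0$, integration by parts gives
$$M'(\lambda)=\mathbb E\big[(T-\theta)e^{\lambda(T-\theta)}\big]=\frac{\lambda}{n+1}\,\mathbb E\big[T(1-T)e^{\lambda(T-\theta)}\big]\le\frac{\lambda M(\lambda)}{4(n+1)}.$$
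Since $M(0)=1$, integrating $M'/M$ yields $M(2\lambda)\le e^{\lambda^2/(2(n+1))}$, as required. $\square$

By Lemma 2, it now suffices to show that $\mathrm{Bias}_{\mathrm{tot}}\le a+\sum_j\|V_j\|_1$ almost surely, for vectors $V_j$ whose scales sum to $\sigma$. The points $z_b$ drop out in both cases below, so their dependence on the data does not matter.

**UWB:** We have $|s_b-\tilde s_b|\le p_bw_b$ and $\langle p,w\rangle=1/B$. Lemma 1 therefore gives
$$\mathrm{Bias}_{\mathrm{tot}}\le\frac{1+L}{B}+\|V\|_1,\qquad V:=\pi_{\mathrm P}(\hat q-q)-(\hat s-s).$$
Each score lies in at most one bin. Thus $\langle\varepsilon,V\rangle$ has the form $\sum_i(\xi_i-\mathbb E\xi_i)$ with independent $\xi_i$, of which $n_{\mathrm P}$ satisfy $|\xi_i|\le\pi_{\mathrm P}/n_{\mathrm P}$ and the other $n_{\mathrm U}$ satisfy $|\xi_i|\le1/n_{\mathrm U}$. By Eq. (2), $V$ has scale $\sqrt{\pi_{\mathrm P}^2/n_{\mathrm P}+1/n_{\mathrm U}}=\sigma$.

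**UMB:** Moving the unlabeled scores in $I_b$ to $z_b\in[0,1]$ gives
$$|\hat s_b-\tilde s_b|\le|\hat s_b-\hat p_bz_b|+z_b|\hat p_b-p_b|\le\hat p_bw_b+|\hat p_b-p_b|.$$
With Lemma 1, this proves Eq. (1). Since $0\le w_b\le1$, replacing $p$ by $\bar p$ in Eq. (1) costs at most $(1+L)\|p-\bar p\|_1$. Using Eq. (3) and $\sum_bw_b=1$, we obtain
$$\mathrm{Bias}_{\mathrm{tot}}\le\underbrace{L\Big(\frac1B+\frac2{n_{\mathrm U}}\Big)+\Big(\frac1B+\frac1{n_{\mathrm U}}\Big)+\frac2{n_{\mathrm U}}}_{=\,a}+\|(1+L)(p-\bar p)\|_1+\|\pi_{\mathrm P}(\hat q-q)\|_1.$$
The first vector has scale $(1+L)/\sqrt{n_{\mathrm U}+1}$ by Lemma 3. Given $S_{\mathrm U}$, the bins are fixed and the positive scores are still i.i.d. Applying Eq. (2) conditionally with $r_i=\pi_{\mathrm P}/n_{\mathrm P}$, and then averaging over $S_{\mathrm U}$, shows that the second vector has scale $\pi_{\mathrm P}/\sqrt{n_{\mathrm P}}$. The two scales sum to $\sigma$, which completes the proof of Theorem 1. $\square$

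**Note about Lemma 1 in Kiryo et al. (2026).** That lemma presents the UMB binning bias bound as deterministic, whereas Futami & Fujisawa (2024) state it in expectation. The deterministic form is false. Let $Z$ be uniform and $\eta\equiv1/2$, so that $L=0$ and $\mathrm{TCE}(f)=1/4$. With positive probability, all unlabeled scores lie below $1/8$. The TCE of the binned predictor is then $\|\pi_{\mathrm P}q-s\|_1=u_{B-1}(1-u_{B-1})\le1/8$, so the binning bias is at least $1/8$. For $B=16$, however, the stated bound tends to $1/16$ as $n_{\mathrm U}\to\infty$. Their high-probability UMB bound thus needs an argument for the randomness of the bin masses. The proof above includes one, so their theorem holds as stated.

### A.2 Proof of Corollary 1

*Proof.* We have $1/n_{\mathrm U}\le v\le2$, and hence $v^{-1/3}\le B\le3v^{-1/3}$. For either scheme,
$$a\le(1+L)v^{1/3}+(3+2L)v,\qquad\sigma\le(2+L)v^{1/2},\qquad c_1\le\sqrt{6\log2}\;v^{-1/6}.$$
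Therefore $a+\sigma c_1=\mathcal O(v^{1/3})$. $\square$
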